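\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\setC}{\mathcal{C}}
\newcommand{\setD}{\mathcal{D}}
\newcommand{\setF}{\mathcal{F}}
\newcommand{\setK}{\mathcal{K}}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\prox}{prox}
\newcommand{\AssumpA}{\textbf{Assumption~A}}

\theoremstyle{plain}
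\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{On the Existence of Good DC Decompositions\\ for Non-Lipschitz DC Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Difference-of-Convex Algorithm (DCA) can break down when the objective has infinite slope at the boundary of the feasible set. We show that a change of DC decomposition can always make DCA well-defined, but cannot always make it converge to the right point. A compact convex semialgebraic set with nonempty interior is a polytope if and only if every DC program on it with continuous semialgebraic components has a decomposition for which each strict local minimizer attracts all nearby DCA runs. On every other such set we exhibit a program whose unique global minimizer fails this test for every decomposition. The obstruction also occurs in Schatten-$p$ regularization on the semidefinite cone, $0<p<1$: for a level-bounded objective and any decomposition that is bounded on bounded sets and differentiable in the interior, DCA retains the approximate null vectors of its initial point forever. We then remove the obstruction by letting the decomposition vary through Moreau smoothing. The resulting method uses two convex proximal steps per iteration and is always well-defined. For every solvable DC program, its cluster points satisfy an optimality condition that, unlike DC criticality, holds at every local minimizer. For semialgebraic data, its iterates have finite length unless they tend to infinity, with no smoothness, continuity or subgradient bound on either component.
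\end{abstract}

\noindent\textbf{MSC2020 subject classifications.} 90C26, 90C30, 65K05, 49J52.

\tableofcontents

\bigskip
\section{Introduction}

We study the Difference-of-Convex (DC) program
\begin{equation}\label{P}
\min\{f(x):=g(x)-h(x): x\in\setC\}\tag{P}
\end{equation}
under the following standing hypotheses.

\medskip\noindent
\fbox{\parbox{\dimexpr\textwidth-2\fboxsep-2\fboxrule\relax}{
(\AssumpA)
\begin{itemize}
\item $g$ and $h$ lie in the class $\Gamma_0(\R^n)$ of proper closed convex functions, and $\setC\subset\R^n$ is closed and convex.
\item With $G:=g+\chi_\setC$ and $\setD:=\dom G$, we have $\emptyset\ne\setD\subset\dom h$.
\item Problem \eqref{P} has a solution.
\end{itemize}}}

\medskip\noindent
Here $\chi_\setC$ is the indicator function of $\setC$, and we put $f=+\infty$ outside $\setD$. A \emph{DC decomposition} of \eqref{P} is any pair in $\Gamma_0(\R^n)$ that satisfies these hypotheses with the same $\setD$ and the same $f$. Each decomposition gives a version of the DC Algorithm (DCA) of Pham Dinh and Le Thi \cite{PL97,LP18}.

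\begin{algorithm}[ht]
\caption{DCA}\label{alg:DCA}
\begin{algorithmic}[1]
\Require $x^0\in\setD\cap\dom\partial h$
\For{$k=0,1,\ldots$}
\State pick $y^k\in\partial h(x^k)$;
\State pick $x^{k+1}\in\argmin\{G(x)-\langle y^k,x\rangle: x\in\R^n\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

A \emph{run} is a sequence produced by Algorithm~\ref{alg:DCA}, continued for as long as possible. It \emph{breaks down} if one of the two choices becomes impossible. DCA is \emph{well-defined} if no run breaks down.

Convergence of the iterates is known under Kurdyka--{\L}ojasiewicz (KL) hypotheses when one component is smooth \cite{LHP18,Niu22}, and for proximal variants without such smoothness \cite{BB19,LPT19}. In these results the subgradients $y^k$ are bounded. This fails for $\ell_p$ and Schatten-$p$ penalties with $p<1$, whose purpose is to drive the iterates to boundary points where the slope is infinite.

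\paragraph*{Motivations}
Niu \cite{Niu22} isolated this difficulty with the program
\begin{equation}\label{eq:niu}
\min\{x^2/2+\sqrt x: x\ge0\}.
\end{equation}
With $h=-\sqrt x$, DCA reaches $0$, where $\partial h$ is empty, and breaks down. With $h=-2\sqrt x$ it is well-defined and converges to the minimizer, although $y^k\to-\infty$ and the minimizer is not DC critical. The example fits the common view that a failure of DCA should be cured by a better decomposition \cite{LP18}. It raises three questions. Is there always a decomposition for which DCA is well-defined and finds the minimizer, at least locally? What should replace DC criticality as a necessary condition? Is there a convergence theory that needs neither existence nor boundedness of the subgradients at the iterates?

\paragraph*{Contributions}
\begin{itemize}
\item In \S\ref{sec:well}, we show that every program satisfying \AssumpA\ has a decomposition for which DCA is well-defined. An explicit example on the disk shows that the repaired algorithm may converge to nonstationary points.

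\item In \S\ref{sec:dich}, we answer the first question for compact convex semialgebraic sets with nonempty interior and continuous semialgebraic components. The answer is positive exactly on polytopes (Theorem~\ref{thm:dich}). On every other such set, the direct analogue of \eqref{eq:niu} defeats \emph{every} DC decomposition, semialgebraic or not: some runs started arbitrarily close to the unique global minimizer do not converge to it.

\item In \S\ref{sec:schatten}, we treat level-bounded Schatten-$p$ problems on the semidefinite cone. Take any decomposition that is bounded on bounded sets, and a canonical choice of subgradients, which is the only choice when $h$ is differentiable in the interior. Then DCA never loses an approximate null vector (Theorem~\ref{thm:schatten}), so no nonzero rank-deficient minimizer is attracting. For a denoising problem with orthogonally invariant, strictly convex and differentiable $h$, failure is typical also away from the boundary (Theorem~\ref{thm:ae}).

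\item In \S\ref{sec:cure}, we answer the other two questions. We give a criticality condition that is necessary under \AssumpA\ alone, and a DCA with variable smoothing whose cluster points all satisfy it. For semialgebraic data, and more generally in polynomially bounded o-minimal structures, the iterates have finite length as soon as they have a cluster point (Theorem~\ref{thm:cure}). If the components are also continuous on a closed domain and the initial smoothing is small, every strict local minimizer attracts the method (Corollary~\ref{cor:attract}).
\end{itemize}

The closest earlier work is discussed in \S\ref{sec:relation}. Throughout, $B(x,r)$ is an open Euclidean ball.

\section{Well-definedness Is Achievable but Not Sufficient}\label{sec:well}

The repair of \eqref{eq:niu} extends to every DC program.

\begin{proposition}\label{prop:repair}
Under \AssumpA, let $d(x)$ be the distance from $x$ to the relative boundary of $\setD$, with $d=0$ if that boundary is empty. Put $\psi=\frac12\|\cdot\|^2-\sqrt d+\chi_{\cl\setD}$. Then $(g+\psi,h+\psi)$ is a DC decomposition for which DCA is well-defined, and all iterates lie in $\ri\setD$.
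\end{proposition}

\begin{proof}
On $\cl\setD$, the function $d$ is an infimum of affine functions, so $\psi\in\Gamma_0(\R^n)$. Since $G+\psi$ is strongly convex, every subproblem has a solution. Let $x\in\setD\setminus\ri\setD$, $x'\in\ri\setD$ and $x_t=x+t(x'-x)$. Then $d(x_t)\ge t\,d(x')$, and convexity of $G$ gives
\begin{equation}\label{eq:steep}
(G+\psi)(x_t)-(G+\psi)(x)\le O(t)-\sqrt{t\,d(x')}\qquad(t\downarrow0).
\end{equation}
Thus $\partial(G+\psi)(x)=\emptyset$, and likewise $\partial(h+\psi)(x)=\emptyset$. All iterates therefore lie in $\ri\setD$. This set is the relative interior of $\dom(h+\psi)$, where subgradients exist.
\end{proof}

In dimension two, the same kind of repair can already lead to the wrong limit.

\begin{example}\label{eg:disk}
On the closed unit disk, let $f(x)=-x_1+\sqrt{1-\|x\|^2}$. Its minimizer is $e_1=(1,0)$. As in \eqref{eq:niu}, take
\[
g(x)=-x_1-\sqrt{1-\|x\|^2},\qquad h(x)=-2\sqrt{1-\|x\|^2}.
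\]
Both components are semialgebraic and strongly convex, and DCA is well-defined. We have $y^k=2x^k/\sqrt{1-\|x^k\|^2}$, and the optimality condition of the subproblem reads $y^{k+1}=2(y^k+e_1)$. Hence $y^k+2e_1=2^k(y^0+2e_1)$. Unless $y^0=-2e_1$,
\[
x^k=\frac{y^k}{\sqrt{4+\|y^k\|^2}}\longrightarrow\frac{y^0+2e_1}{\|y^0+2e_1\|}.
\]
Every point of the circle is a limit of DCA. If $x^0$ is off the first coordinate axis, the derivative of $f$ along the circle is nonzero at the limit.
\end{example}

To ask whether another decomposition could do better, we use a weak test of quality.

\begin{definition}
A strict local minimizer $x^\star$ is \emph{attracting} for a DC decomposition if every run started close enough to $x^\star$ is infinite and converges to $x^\star$.
\end{definition}

The convex function $x\mapsto G(x)-h(x^k)-\langle y^k,x-x^k\rangle$ majorizes $f$, agrees with it at $x^k$, and is minimal at $x^{k+1}$. Hence the polygonal line through the iterates of a run lies in $\{f\le f(x^0)\}$. We combine this with the following observation.

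\begin{lemma}\label{lem:trap}
Let $\setD$ be closed, $f$ continuous on $\setD$, and $x^\star$ a strict local minimizer.
\begin{enumerate}
\item[(i)] For each $r>0$ there is $\delta>0$ such that every path in $\{f\le f(x^\star)+\delta\}$ starting in $B(x^\star,\delta)$ stays in $B(x^\star,r)$. In particular, runs started close to $x^\star$ stay in $B(x^\star,r)$.
\item[(ii)] If $f$ takes finitely many values on $\Sigma\subset\setD$, then some neighborhood of $x^\star$ does not meet $\Sigma\setminus\{x^\star\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For small $r$, the infimum of $f$ on the sphere $\|x-x^\star\|=r$ exceeds $f(x^\star)$, which gives (i). At feasible points $x\ne x^\star$ near $x^\star$, the number $f(x)-f(x^\star)$ is positive, and it tends to $0$ as $x\to x^\star$. This gives (ii).
\end{proof}

Suppose that $f$ is differentiable at $x\in\inte\setD$. For a convex function, a subgradient inequality valid up to $o(\|z-x\|)$ is valid exactly. Applying this to $G=h+f$ and $h=G-f$ yields
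\begin{equation}\label{eq:shift}
\partial G(x)=\partial h(x)+\nabla f(x).
\end{equation}
Since $y^k\in\partial G(x^{k+1})$, the following choice is always admissible.

\begin{definition}
A run is \emph{canonical} if
\begin{equation}\label{eq:canon}
\boxed{y^{k+1}=y^k-\nabla f(x^{k+1})}
\end{equation}
whenever $x^{k+1}\in\inte\setD$ and $f$ is differentiable at $x^{k+1}$.
\end{definition}

\paragraph*{Discussion}
\begin{itemize}
\item Every admissible pair $(x^0,y^0)$ starts a canonical run. If $h$ is differentiable on $\inte\setD$, every run is canonical.
\item Rule \eqref{eq:canon} is the usual update of Bregman proximal methods \cite{Kiw97}; the Bregman view of DCA is developed in \cite{FFS23,Niu26}. It is useful here because the decomposition does not appear in it.
\end{itemize}

\section{Polytopes versus Curved Sets}\label{sec:dich}

\subsection{The Dichotomy}

\begin{theorem}\label{thm:dich}
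Let $\setC\subset\R^n$ be compact, convex and semialgebraic, with nonempty interior. The following are equivalent.
\begin{enumerate}
\item[(i)] $\setC$ is a polytope.
\item[(ii)] Whenever $g,h\in\Gamma_0(\R^n)$ are semialgebraic, and finite and continuous on $\setC$, problem \eqref{P} has a DC decomposition for which DCA is well-defined and every strict local minimizer is attracting.
\item[(iii)] For every $x^\star\in\bd\setC$, the program
\begin{equation}\label{eq:model}
\min\Big\{\tfrac12\|x-x^\star\|^2+\sqrt{\dist(x,\bd\setC)}: x\in\setC\Big\}
\end{equation}
has a DC decomposition for which its unique global minimizer $x^\star$ is attracting.
\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). By Theorem~\ref{thm:poly} below, some well-defined DCA has all its cluster points in a set on which $f$ takes finitely many values. By Lemma~\ref{lem:trap}, a run started near a strict local minimizer has no other cluster point.

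(ii)$\Rightarrow$(iii). The second term of \eqref{eq:model} is concave, continuous and semialgebraic on $\setC$.

(iii)$\Rightarrow$(i). A dense open subset of $\bd\setC$ is a finite union of connected $C^2$ hypersurfaces. Let $\nu$ be the outer unit normal on this subset. Suppose that $\mathrm{d}\nu$ does not vanish identically, and let $x^\star$ be a point where its rank is maximal. The rank is positive and constant near $x^\star$, so Theorem~\ref{thm:freeze} below contradicts (iii). Thus $\nu$ takes finitely many values, and $\bd\setC$ is covered by finitely many supporting hyperplanes. A segment from an interior point to a point outside $\setC$ must cross one of them. Hence $\setC$ is the intersection of the corresponding half-spaces.
\end{proof}

\subsection{A Good Decomposition on Polyhedra}

Let $\setC$ be a polyhedron, and let $\setF$ be the face with $x\in\ri\setF$. We call $x$ \emph{facially critical} if $\partial(g+\chi_\setF)(x)\cap\partial(h+\chi_\setF)(x)\neq\emptyset$.

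\begin{theorem}\label{thm:poly}
Let $\setC=\{x:s_i(x)\ge0,\ 1\le i\le m\}$ have nonempty interior, where the $s_i$ are nonconstant affine functions. Suppose that \AssumpA\ holds and that $g,h$ are finite on $\setC$. Put $\psi=\frac12\|\cdot\|^2-\sum_i\sqrt{s_i}+\chi_\setC$. Then DCA for $(g+\psi,h+\psi)$ is well-defined, and every cluster point of every run is facially critical. If $g,h$ are semialgebraic, $f$ takes finitely many values at facially critical points.
\end{theorem}

\begin{proof}
The proof of Proposition~\ref{prop:repair} shows that DCA is well-defined and stays in $\inte\setC$. Both components are $1$-strongly convex, so $f(x^k)-f(x^{k+1})\ge\|x^{k+1}-x^k\|^2$ (see \cite{PL97,Niu22}). Thus $x^{k+1}-x^k\to0$. Write the chosen subgradient as $y^k+\nabla\psi(x^k)$ with $y^k\in\partial h(x^k)$. Then
\begin{equation}\label{eq:polyopt}
u^{k+1}:=y^k+\nabla\psi(x^k)-\nabla\psi(x^{k+1})\in\partial g(x^{k+1}).
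\end{equation}

Let $x^k\to\bar x\in\ri\setF$ along a subsequence. Let $T$ be the subspace parallel to $\setF$ and $P$ the orthogonal projector onto $T$. For small $w\in T$ and all $x\in\setC$ near $\bar x$ we have $x+w\in\setC$, because the constraints active at $\bar x$ keep their values. The functions $g,h$ are continuous on the polyhedron $\setC$ \cite[Theorems 10.2 and 20.5]{Roc70}. So the inequality $\langle y^k,w\rangle\le h(x^k+w)-h(x^k)$ bounds $Py^k$ along the subsequence, and we may assume $Py^k\to\eta$.

The projector $P$ annihilates the gradients of the active constraints. Hence $P\nabla\psi$ extends continuously to $\bar x$, and \eqref{eq:polyopt} gives $Pu^{k+1}\to\eta$. In the limit,
\[
h(\bar x+w)\ge h(\bar x)+\langle\eta,w\rangle,\qquad g(\bar x+w)\ge g(\bar x)+\langle\eta,w\rangle
\]
for small $w\in T$. By convexity, $\bar x$ is facially critical.

In the semialgebraic case, the facially critical points in $\ri\setF$ form finitely many connected $C^1$ manifolds on which $g$ and $h$ are $C^1$. By Lemma~\ref{lem:chain}, $g$ and $h$ have the same derivative along every $C^1$ curve in such a manifold. So $f$ is constant on each of them.
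\end{proof}

\subsection{Freezing on a Curved Boundary}

Write $d(x)=\dist(x,\bd\setC)$. For a smooth boundary point $\bar x$, let $\setF(\bar x)$ be the face of $\setC$ exposed by the outer unit normal $\nu(\bar x)$.

\begin{theorem}\label{thm:freeze}
Let $\setC$ be compact and convex with nonempty interior. Let $f=f_0+d^p$ on $\setC$, with $f_0\in C^1(\R^n)$ and $0<p<1$. Suppose that $x^\star\in\bd\setC$ is a strict local minimizer, and that near $x^\star$ the boundary is $C^2$ and $\mathrm d\nu$ has constant rank $\varrho\ge1$.

Then $x^\star$ has a neighborhood $S_0$ in $\bd\setC$ with the following property. For every DC decomposition there is a dense open set $S_1\subset S_0$ such that, for all $\bar x\in S_1$ and $\varepsilon>0$, every canonical run started close enough to $\bar x$ satisfies
\[
\dist(x^k,\setF(\bar x))\le\varepsilon\quad\text{for all $k$ for which $x^k$ is defined.}
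\]
In particular, $x^\star$ is not attracting for any DC decomposition.
\end{theorem}

\begin{proof}
\textbf{Coordinates.} The constant rank theorem gives open balls $A\subset\R^\varrho$ and $E\subset\R^{n-1-\varrho}$ centered at $0$, and a $C^1$ chart $\zeta:A\times E\to S\subset\bd\setC$ with $\zeta(0,0)=x^\star$. In this chart $\nu(\zeta(a,b))=\nu_a$, and $a\mapsto\nu_a$ is injective. Choose $r$ so small that each $x\in\setK:=\setC\cap\cl B(x^\star,r)$ has a unique nearest boundary point $\hat x$, which depends continuously on $x$ and lies in $\zeta(A\times\frac12E)$. Then $x=\hat x-d(x)\nu(\hat x)$, and $\nabla d(x)=-\nu(\hat x)$ at interior points. By Lemma~\ref{lem:trap}, runs started in some open ball $U$ around $x^\star$ stay in $\setK$, whatever the decomposition. Put $S_0=U\cap\bd\setC$.

\medskip
\textbf{Boundedness near most faces.} Fix a decomposition $(g,h)$. The functions $G$ and $h$ are bounded below on $\setC$, but need not be bounded above. Let $\setF_a$ be the face exposed by $\nu_a$. The set $\setF_a\cap S=\zeta(\{a\}\times E)$ is relatively open in $\setF_a$, so it has the dimension of $\setF_a$. It is also a manifold without boundary, so it is open in the affine hull of $\setF_a$. It therefore lies in $\ri\setF_a$, where $G$ is continuous. Consequently
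\[
\mu(a):=\sup\{G(\zeta(a,b)): b\in\tfrac34E\}
\]
is finite. It is lower semicontinuous, as a supremum of such functions. By Baire's theorem, $\mu$ is locally bounded on a dense open set $A_1\subset A$. Put $S_1=S_0\cap\zeta(A_1\times E)$.

Fix $\bar x=\zeta(\bar a,\bar b)\in S_1$ and write $\bar\nu=\nu_{\bar a}$. Take an open ball $A'\subset A$ centered at $\bar a$ on which $\mu$ is bounded and $\|\nu_a-\bar\nu\|\le\frac14$. Let $A''$ be the concentric ball of half the radius. There is $M$ such that
\begin{equation}\label{eq:test}
\langle y,z-x\rangle\le G(z)-G(x)\le M\qquad\text{for } y\in\partial G(x),\ z\in S':=\zeta(A'\times\tfrac34E).
\end{equation}
By compactness, we may shrink $\varepsilon$ so that $x\in\setK$ and $\dist(x,\setF_{\bar a})\le\varepsilon$ imply $\hat x\in\zeta(A''\times\frac12E)$. Since the boundary is $C^2$, there are $t_0,\kappa>0$ with the following property. For every such $x$, every unit vector $e\perp\nu(\hat x)$ and every $t\in[0,t_0]$,
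\begin{equation}\label{eq:testpoint}
\hat x+te-\sigma\nu(\hat x)\in S'\quad\text{for some }\sigma\in[0,\kappa t^2].
\end{equation}

\medskip
\textbf{One step.} Consider a canonical run started in $U$, and write $y^k=R_k\theta_k$ with $\|\theta_k\|=1$. Suppose that
\begin{equation}\label{eq:ind}
R_k\ge R,\qquad\|\theta_k-\bar\nu\|\le\eta,
\end{equation}
where $R$ is large and $\eta\le\frac14$ is small. Put $x=x^{k+1}$, so that $y^k\in\partial G(x)$. Taking $z=\bar x$ in \eqref{eq:test} gives
\[
\langle\bar\nu,\bar x-x\rangle\le M/R+\eta\diam\setC.
\]
The left side is nonnegative on $\setC$ and vanishes exactly on $\setF_{\bar a}$. By compactness, a suitable choice of $R$ and $\eta$ therefore forces
\begin{equation}\label{eq:nearface}
\dist(x^{k+1},\setF_{\bar a})\le\varepsilon .
\end{equation}
Write $\nu=\nu(\hat x)$ and $y^k=\alpha\nu+q$ with $q\perp\nu$. Since $\|\theta_k-\nu\|\le\frac12$, we have $R_k/2\le\alpha\le R_k$. Insert \eqref{eq:testpoint} into \eqref{eq:test}, with $e$ in the direction of $q$:
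\[
\alpha\,d(x)+t\|q\|\le M+\kappa R_kt^2\qquad(0\le t\le t_0).
\]
The choices $t=0$ and $t=R_k^{-1/2}$ give
\begin{equation}\label{eq:twoest}
d(x)\le\frac{2M}{R_k},\qquad\|\theta_k-\nu\|\le\frac{2\|q\|}{R_k}\le\frac{2(M+\kappa)}{\sqrt{R_k}}.
\end{equation}

Since $h=G-f_0-d^p$ on $\setC$, the argument in \eqref{eq:steep} shows that $\partial h$ is empty on $\bd\setC$. So the run ends if $x\in\bd\setC$. Otherwise put $w=p\,d(x)^{p-1}$. By \eqref{eq:canon},
\[
y^{k+1}=(R_k+w)\theta_k+w\,v,\qquad v:=\nu-\theta_k-\nabla f_0(x)/w.
\]
By \eqref{eq:twoest}, $\|v\|\le M_1R_k^{-\gamma}$, where $\gamma=\min\{\frac12,1-p\}$ and $M_1$ is independent of the run. Enlarge $R$ so that $M_1R^{-\gamma}\le\frac12$. Then $R_{k+1}\ge R_k+w/2$, and
\[
\|\theta_{k+1}-\theta_k\|\le\frac{2w\|v\|}{R_{k+1}}\le4M_1R_k^{-\gamma}\Big(1-\frac{R_k}{R_{k+1}}\Big).
\]
Since $\gamma(1-s)\le1-s^\gamma$ on $[0,1]$, we obtain
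\begin{equation}\label{eq:tele}
\boxed{\|\theta_{k+1}-\theta_k\|\le\frac{4M_1}{\gamma}\big(R_k^{-\gamma}-R_{k+1}^{-\gamma}\big).}
\end{equation}

\medskip
\textbf{Induction.} Let $x^0\to\bar x$ and $y^0\in\partial h(x^0)$. The graph of $\partial h$ is closed and $\partial h(\bar x)=\emptyset$, so $R_0\to\infty$. For each $z\in\setC$ we have $\langle y^0,z-x^0\rangle\le h(z)-\inf_\setC h$. Hence every limit of $\theta_0$ is an outer normal at $\bar x$, that is, $\theta_0\to\bar\nu$. For $x^0$ close to $\bar x$ we thus have
\[
\|x^0-\bar x\|\le\varepsilon,\qquad R_0\ge R,\qquad\|\theta_0-\bar\nu\|+\frac{4M_1}{\gamma}R_0^{-\gamma}\le\eta.
\]
Summing \eqref{eq:tele} shows that \eqref{eq:ind}, and with it \eqref{eq:nearface}, persists throughout the run.

Finally, $\varrho\ge1$ implies that $S_1$ contains points with $\bar a\ne0$ arbitrarily close to $x^\star$. For these, $x^\star\notin\setF(\bar x)$. Canonical runs from interior points near $\bar x$ either break down or stay at a positive distance from $x^\star$.
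\end{proof}

\paragraph*{Discussion}
\begin{itemize}
\item The infinite slope makes $\|y^k\|$ grow so fast that the direction of $y^k$ freezes. This direction selects a face. A polytope has finitely many faces, whereas a curved set has a continuum of them, and DCA cannot move to the right one.
\item For nondifferentiable $h$, Theorem~\ref{thm:freeze} concerns canonical runs. We do not exclude that a specially designed subgradient rule behaves better. No rule helps, however, if $\varrho=n-1$ and $h,\setC$ are semialgebraic. In that case $\setF(\bar x)=\{\bar x\}$, and the closure of the set of interior nondifferentiability points of $h$ meets $\bd\setC$ in dimension at most $n-2$. For $\bar x\in S_1$ outside that closure, the canonical run from a nearby point is the only run.
\end{itemize}

\section{Freezing in Schatten-\texorpdfstring{$p$}{p} Minimization}\label{sec:schatten}

Let $\Sym^n$ be the space of symmetric $n\times n$ matrices with the Frobenius norm $\|\cdot\|$, and let $\|\cdot\|_2$ be the spectral norm. Consider
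\begin{equation}\label{S}
\min\{f(X):=f_0(X)+\lambda\tr X^p: X\succeq0\},\tag{S}
\end{equation}
where $f_0\in C^1(\Sym^n)$, $\lambda>0$, $0<p<1$, and $f$ has bounded sublevel sets. If $\nabla f_0$ is $L_0$-Lipschitz, one DC decomposition is
\begin{equation}\label{eq:natural}
g(X)=f_0(X)+\tfrac{L_0}2\|X\|^2,\qquad h(X)=\tfrac{L_0}2\|X\|^2-\lambda\tr X^p+\chi_{\{X\succeq0\}}(X).
\end{equation}
Differentiating $f((I+tE)X(I+tE)^\top)$ at $t=0$, for arbitrary $E\in\R^{n\times n}$, shows that every local minimizer satisfies
\begin{equation}\label{eq:stat}
X\nabla f_0(X)+\lambda pX^p=0.
\end{equation}
We call such $X$ \emph{stationary}; compare \cite{LZ14}. For the vector problem $\min\{f_0(x)+\lambda\sum_ix_i^p:x\ge0\}$ with Lipschitz $\nabla f_0$, Theorem~\ref{thm:poly} gives a DCA all of whose cluster points satisfy the analogous equations $x_i\partial_if_0(x)+\lambda px_i^p=0$. The matrix problem behaves differently.

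\subsection{Persistence of Null Vectors}

The boundary of the cone is not smooth at matrices of corank two or more, so Theorem~\ref{thm:freeze} does not cover low-rank solutions. The next result covers all ranks, and is global and quantitative.

\begin{theorem}\label{thm:schatten}
Let $(g,h)$ be any DC decomposition of \eqref{S} with $h$ bounded on bounded subsets of the cone, and let $\ell\in\R$. There is $M$ such that every canonical run with $f(X^0)\le\ell$ satisfies
\begin{equation}\label{eq:null}
\boxed{v^\top X^kv\le M\,(v^\top X^0v)^{(1-p)^2}}
\end{equation}
for all unit vectors $v$ and all $k$ for which $X^k$ is defined.
\end{theorem}

We use the following standard facts \cite{Bha97}. Inversion reverses the order on positive definite matrices. The map $Z\mapsto Z^\beta$ preserves it for $0<\beta<1$. For $Z\succ0$ and $a>0$,
\begin{equation}\label{eq:schur}
Z\succeq a\,ww^\top\iff w^\top Z^{-1}w\le1/a.
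\end{equation}

\begin{proof}
Put $\beta=1-p$. The run stays in the compact set $\setK=\{f\le\ell\}$. Choose $L>0$ with $\|\nabla f_0\|_2\le L$ on $\setK$. If $Xv=0$ with $\|v\|=1$, then $h(X+tvv^\top)-h(X)\le O(t)-\lambda t^p$, so $\partial h(X)=\emptyset$. Thus $X^k\succ0$ whenever the subgradient $Y^k$ is defined.

Both $h$ and $G=f+h$ are bounded on bounded subsets of the cone. Testing the subgradient inequality at $X+vv^\top$ and at $0$ gives a constant $M_0$ with
\begin{equation}\label{eq:Ybounds}
Y\preceq M_0I,\qquad-\langle Y,X\rangle\le M_0\qquad\text{for }X\in\setK,\ Y\in\partial G(X)\cup\partial h(X).
\end{equation}
Put $Z_k=(M_0+L)I-Y^k$. By \eqref{eq:shift}, the first bound applies to $Y^k+\nabla f(X^k)$, and gives
\begin{equation}\label{eq:Zlow}
Z_k\succeq\lambda p\,(X^k)^{-\beta}.
\end{equation}
Since $Y^k\in\partial h(X^k)\cap\partial G(X^{k+1})$, the second bound shows that $\langle Z_k,X^k\rangle$ and $\langle Z_k,X^{k+1}\rangle$ are at most a constant $M_1$. Hence
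\begin{equation}\label{eq:Zup}
X^k\preceq M_1Z_k^{-1},\qquad X^{k+1}\preceq M_1Z_k^{-1}.
\end{equation}
Rule \eqref{eq:canon} reads $Z_{k+1}=Z_k+\nabla f_0(X^{k+1})+\lambda p(X^{k+1})^{-\beta}$. With $c=\lambda pM_1^{-\beta}$, it follows that
\begin{equation}\label{eq:rec}
Z_{k+1}\succeq Z_k+cZ_k^\beta-LI.
\end{equation}

Let $\delta=v^\top X^0v$. As $\setK$ is bounded, we may assume that $\delta$ is small. Jensen's inequality gives $v^\top(X^0)^\beta v\le\delta^\beta$. By \eqref{eq:schur} and \eqref{eq:Zlow}, $Z_0\succeq a\,vv^\top$ with $a=\lambda p\delta^{-\beta}$. For each $k$, Lemma~\ref{lem:matrix} below provides $w$ with $\|w-v\|\le M_2a^{-\beta/2}$ and $w^\top Z_k^{-1}w\le1/a$. For $X\in\{X^k,X^{k+1}\}$, \eqref{eq:Zup} yields
\[
\|X^{1/2}v\|\le\|X^{1/2}w\|+\|X\|_2^{1/2}\|v-w\|\le\sqrt{M_1/a}+O(a^{-\beta/2})=O(\delta^{\beta^2/2}).
\]
Squaring gives \eqref{eq:null}.
\end{proof}

\begin{lemma}\label{lem:matrix}
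Let $0<\beta<1$ and $c,L>0$. There are $a_0,M_2>0$ with the following property. Let $Z_k\succ0$ be a finite or infinite sequence satisfying \eqref{eq:rec}, and let $Z_0\succeq a\,vv^\top$ with $\|v\|=1$ and $a\ge a_0$. Then for each $k$ there is $w$ with
\[
\|w-v\|\le M_2a^{-\beta/2},\qquad w^\top Z_k^{-1}w\le1/a.
\]
\end{lemma}

\begin{proof}
We show that $a$ can be doubled at the cost of turning $v$ by $O(a^{-\beta/2})$. Throughout, $a$ is large in terms of $\beta,c,L$ only. The function
\[
\Theta(z)=z+ca^\beta\frac{z}{z+a}-L
\]
preserves the order on symmetric matrices with spectrum in $(-a,\infty)$, because $z/(z+a)=1-a/(z+a)$. For $z\ge0$ we have $z/(z+a)\le\min\{1,z/a\}\le(z/a)^\beta$. So \eqref{eq:rec} gives $Z_{j+1}\succeq\Theta(Z_j)$. Let $\alpha_j$ and $\omega_j$ be the iterates of $\Theta$ from $\alpha_0=a$ and $\omega_0=0$. As long as these stay above $-a$, induction gives
\begin{equation}\label{eq:compare}
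Z_j\succeq\alpha_jvv^\top+\omega_j(I-vv^\top).
\end{equation}

Put $T=\lceil12a^{1-\beta}/c\rceil\le13a^{1-\beta}/c$. For $z\ge a$ we have $\Theta(z)\ge z+ca^\beta/4$. Thus $\alpha_j\ge a$ for all $j$, and $\alpha_T\ge4a$. If $-a/2\le\omega_j\le0$, then $\omega_{j+1}\le0$ and $|\omega_{j+1}|\le(1+2ca^{\beta-1})|\omega_j|+L$. By induction, for $j\le T$,
\[
|\omega_j|\le Lj\exp(2ca^{\beta-1}j)\le b:=\frac{13e^{26}L}{c}\,a^{1-\beta}\le\frac a2.
\]
Hence \eqref{eq:compare} gives $Z_j+bI\succeq\alpha_jvv^\top$ for $j\le T$, that is, $v^\top(Z_j+bI)^{-1}v\le1/\alpha_j$. Put $w_j=Z_j(Z_j+bI)^{-1}v$. Since $Z_j\succ0$,
\[
\|v-w_j\|^2=b^2\,v^\top(Z_j+bI)^{-2}v\le\frac ba,\qquad w_j^\top Z_j^{-1}w_j=v^\top Z_j(Z_j+bI)^{-2}v\le\frac1{\alpha_j}.
\]
As $b/a=O(a^{-\beta})$, this proves the assertion for $k\le T$.

If the sequence reaches index $T$, then $Z_T\succeq4a\,w_Tw_T^\top$ and $\|w_T\|^2\ge\frac12$. The unit vector $v'=w_T/\|w_T\|$ therefore satisfies
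\[
Z_T\succeq2a\,v'v'^\top,\qquad\|v'-v\|\le2\sqrt{b/a}.
\]
Restart at index $T$ with $(2a,v')$, and repeat. The total displacement is at most a constant times $\sum_{i\ge0}(2^ia)^{-\beta/2}=O(a^{-\beta/2})$.
\end{proof}

\begin{corollary}\label{cor:lowrank}
Take a decomposition as in Theorem~\ref{thm:schatten}, and let $X^\star\succeq0$ with $0<\rank X^\star<n$. Every neighborhood of $X^\star$ contains a nonempty open set of initial points whose canonical runs stay at a positive distance from $X^\star$. In particular, no strict local minimizer of such rank is attracting.
\end{corollary}

\begin{proof}
Choose an orthogonal matrix $U$ close to $I$ such that $\bar X=UX^\star U^\top$ has a unit null vector $v$ with $v^\top X^\star v>0$. For $X^0\succ0$ close to $\bar X$, \eqref{eq:null} gives $v^\top X^kv\le\frac12v^\top X^\star v$ throughout the run.
\end{proof}

\subsection{Failure from Typical Initial Points}

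For orthogonally invariant decompositions, failure is not confined to initial points near the boundary.

\begin{theorem}\label{thm:ae}
In \eqref{S}, let $f_0(X)=\frac12\|X-B\|^2$ with $B\in\Sym^n$. Let $(g,h)$ be a DC decomposition. Suppose that $h$ is bounded on bounded subsets of the cone and invariant there under $X\mapsto UXU^\top$ for orthogonal $U$, and that it is strictly convex and differentiable on the interior. Consider an infinite run.
\begin{enumerate}
\item[(i)] If $X^0$ and $B$ have no common invariant subspace other than $\{0\}$ and $\R^n$, then no cluster point $X^\star$ with $0<\rank X^\star<n$ is stationary.
\item[(ii)] If $B$ is not positive definite, then for almost every $X^0\succ0$ with $f(X^0)<f(0)$, no cluster point is stationary.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The run is canonical, and we keep the notation of the proof of Theorem~\ref{thm:schatten}. By \eqref{eq:rec} and monotonicity of eigenvalues, the $i$th largest eigenvalue $z_k$ of $Z_k$ satisfies $z_{k+1}\ge z_k+cz_k^\beta-L$. So either $z_k$ is bounded, or eventually $z_{k+1}\ge z_k(1+\frac c2z_k^{-p})$. In the second case the increments of $z_k^p$ are eventually bounded below by a positive constant. Then $\sum_k1/z_k<\infty$, because $p<1$.

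Let $r$ be the number of bounded eigenvalue sequences. By \eqref{eq:Zlow} and \eqref{eq:Zup}, $r$ eigenvalues of $X^k$ stay away from $0$ and the others tend to $0$. All cluster points thus have rank $r$. Suppose that $0<r<n$ and that a cluster point $X^\star$ is stationary. By \eqref{eq:stat}, $X^\star B$ is symmetric. So $B$ commutes with the orthogonal projector $\Pi^\star$ onto the range of $X^\star$.

For large $k$, let $\Pi_k$ be the spectral projector of $X^k$ for its $r$ largest eigenvalues, and put $Q_k=I-\Pi_k$. Invariance gives $\nabla h(UXU^\top)=U\nabla h(X)U^\top$. Taking $U=I-2\Pi$, we see that every orthogonal projector $\Pi$ commuting with $X^k$ commutes with $Z_k$. The converse also holds, since $\nabla h$ is injective. By \eqref{eq:Zlow} and \eqref{eq:Zup}, $Z_k$ is bounded on the range of $\Pi_k$ and tends to infinity on the range of $Q_k$. Its least eigenvalue $a_k$ on the latter therefore satisfies $\sum_k1/a_k<\infty$.

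By \eqref{eq:canon},
\begin{equation}\label{eq:N}
N_k:=Z_k-B=Z_{k+1}-X^{k+1}-\lambda p(X^{k+1})^{-\beta}.
\end{equation}
So $N_k$ commutes with $\Pi_{k+1}$, and $N_k\Pi_{k+1}$ is bounded. We have
\[
Z_kQ_k\Pi_{k+1}=Q_kB\Pi_k+Q_kB(\Pi_{k+1}-\Pi_k)+Q_k\Pi_{k+1}N_k\Pi_{k+1}.
\]
For orthogonal projectors of equal rank, $\|Q_k\Pi_{k+1}\|_2=\|\Pi_{k+1}-\Pi_k\|_2$. Since $(I-\Pi^\star)B\Pi^\star=0$, we obtain
\[
(a_k-O(1))\,\|\Pi_{k+1}-\Pi_k\|_2\le\|Q_kB\Pi_k\|_2\le2\|B\|_2\|\Pi_k-\Pi^\star\|_2.
\]
Hence, for large $k$,
\[
\|\Pi_{k+1}-\Pi^\star\|_2\ge\big(1-4\|B\|_2/a_k\big)\|\Pi_k-\Pi^\star\|_2.
\]
The infinite product of these factors is positive, while $\Pi_k\to\Pi^\star$ along a subsequence. So $\Pi_k=\Pi^\star$ for all large $k$.

If $\Pi^\star$ commutes with $X^{k+1}$, it commutes with $Z_{k+1}$, then with $Z_k$ by \eqref{eq:N}, and then with $X^k$. By backward induction it commutes with $X^0$, contrary to the hypothesis.

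(ii) A stationary point $X\succ0$ would give $B=X+\lambda pX^{p-1}\succ0$. The point $0$ is not a cluster point because $f(X^0)<f(0)$. This inequality also forces $B$ to have a positive eigenvalue, so $B$ is not a multiple of $I$. Its invariant subspaces of dimension $1,\dots,n-1$ thus form null sets in the Grassmannians. Almost every $X^0$ has simple spectrum, and so finitely many invariant subspaces. By orthogonal invariance of Lebesgue measure, almost every $X^0$ satisfies the hypothesis of (i).
\end{proof}

\paragraph*{Discussion}
\begin{itemize}
\item Theorem~\ref{thm:ae} applies to $g=f_0-\lambda\tr X^p$ and $h=-2\lambda\tr X^p$. This is the matrix version of the repair of \eqref{eq:niu}, and its DCA is well-defined.
\item These results concern a fixed decomposition in the variable $X$. They do not cover factorized formulations, or reweighting methods with smoothing or nonconvex subproblems such as those of \cite{LZ14}.
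\end{itemize}

\section{Convergence with a Variable Decomposition}\label{sec:cure}

We return to \eqref{P} under \AssumpA\ alone. The data are called \emph{tame} if $G$ and $h$ are definable in one polynomially bounded o-minimal expansion of the real field \cite{DM96}. This includes semialgebraic and globally subanalytic functions and real powers.

For $\varepsilon>0$, the Moreau envelope of $h$ is
\begin{equation}\label{eq:moreau}
h_\varepsilon(x)=\min_z\Big\{h(z)+\frac{\|x-z\|^2}{2\varepsilon}\Big\}=\max_y\Big\{\langle x,y\rangle-h^*(y)-\frac\varepsilon2\|y\|^2\Big\}.
\end{equation}
The minimizer is $z=\prox_{\varepsilon h}(x)$ and the maximizer is $y(x,\varepsilon)=(x-z)/\varepsilon\in\partial h(z)$. The map $y(\cdot,\varepsilon)$ is $1/\varepsilon$-Lipschitz, and $h_\varepsilon\uparrow h$ as $\varepsilon\downarrow0$. By the second formula, $(x,\varepsilon)\mapsto h_\varepsilon(x)$ is convex and $C^1$, with gradient $(y,-\frac12\|y\|^2)$. Put
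\[
F(x,\varepsilon)=G(x)-h_\varepsilon(x),\qquad F(\cdot,0)=f,\qquad m(x,\varepsilon)=\varepsilon\|y(x,\varepsilon)\|^2.
\]
Note that $m=\|y\|\,\|x-z\|$ and $\|x-z\|^2=\varepsilon m$. Using $y(x,\varepsilon)$ as a trial point in the maximum gives
\begin{equation}\label{eq:epsdrop}
F(x,\varepsilon')\le F(x,\varepsilon)-\frac{\varepsilon-\varepsilon'}{2\varepsilon}\,m(x,\varepsilon)\qquad(x\in\setD,\ 0\le\varepsilon'\le\varepsilon).
\end{equation}

\subsection{A Necessary Optimality Condition}

Recall that $\bar x$ is DC critical if $\partial G(\bar x)\cap\partial h(\bar x)\ne\emptyset$.

\begin{definition}
A point $\bar x\in\cl\setD$ is \emph{asymptotically critical} if there are $x_j\to\bar x$, $z_j\to\bar x$, $u_j\in\partial G(x_j)$ and $y_j\in\partial h(z_j)$ with
\begin{equation}\label{eq:ac}
\|u_j-y_j\|+\|y_j\|\,\|x_j-z_j\|\to0.
\end{equation}
\end{definition}

\begin{proposition}\label{prop:ac}
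Under \AssumpA, the following hold.
\begin{enumerate}
\item[(i)] DC critical points are asymptotically critical. The converse holds in $\inte\dom h$.
\item[(ii)] Every local minimizer is asymptotically critical.
\item[(iii)] If $G,h$ are tame and their restrictions to $\setD$ are continuous, then $f$ takes finitely many values at the asymptotically critical points in $\setD$.
\item[(iv)] For \eqref{S} with the decomposition \eqref{eq:natural}, asymptotically critical points are stationary.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) For the first claim take constant sequences. For the second, $\partial h$ is locally bounded in $\inte\dom h$, and both subdifferentials have closed graphs.

(ii) Let $\bar x$ minimize $f$ on a closed ball around $\bar x$. Let $x_\varepsilon$ minimize $F(x,\varepsilon)+\|x-\bar x\|^2$ on that ball. By \eqref{eq:epsdrop} with $\varepsilon'=0$,
\[
f(\bar x)+\tfrac12m(x_\varepsilon,\varepsilon)+\|x_\varepsilon-\bar x\|^2\le F(x_\varepsilon,\varepsilon)+\|x_\varepsilon-\bar x\|^2\le F(\bar x,\varepsilon)\to f(\bar x).
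\]
So $x_\varepsilon\to\bar x$ and $m(x_\varepsilon,\varepsilon)\to0$. For small $\varepsilon$, optimality gives $y(x_\varepsilon,\varepsilon)-2(x_\varepsilon-\bar x)\in\partial G(x_\varepsilon)$, and \eqref{eq:ac} follows.

(iii) The set of these values is definable. If it is infinite, it contains an interval $J$. Definable choice gives points $\bar x(t)\in\setD$ with $f(\bar x(t))=t$, and definable maps $x,u,z,y$ of $(t,s)\in J\times(0,1)$ with
\[
u\in\partial G(x),\qquad y\in\partial h(z),\qquad\|x-\bar x(t)\|+\|u-y\|+(1+\|y\|)\|x-z\|\le s.
\]
Put $\Lambda(t,s)=G(x)+h^*(y)-\langle x,y\rangle=G(x)-h(z)-\langle y,x-z\rangle$. As $s\downarrow0$, continuity on $\setD$ gives $G(x)\to G(\bar x(t))$ and $h(x)\to h(\bar x(t))$. Since $h(z)\le h(x)+s$ and $h$ is lower semicontinuous, also $h(z)\to h(\bar x(t))$. Thus $\Lambda(t,s)\to t$.

By cell decomposition, there is a rectangle $[t_1,t_2]\times(0,s_0)$, with $t_1<t_2$, on which $x$, $y$, $G(x)$ and $h^*(y)$ are $C^1$ and all coordinates of $x$ and $y$ are monotone in $t$. Since $z\in\partial h^*(y)$, Lemma~\ref{lem:chain} gives
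\[
|\partial_t\Lambda|=|\langle u-y,\partial_tx\rangle+\langle z-x,\partial_ty\rangle|\le s\sum_i\Big(|\partial_tx_i|+\frac{|\partial_ty_i|}{1+|y_i|}\Big).
\]
Integrating and using monotonicity,
\[
|\Lambda(t_2,s)-\Lambda(t_1,s)|\le s\sum_i\sum_{j=1,2}\Big(|x_i(t_j,s)|+\log(1+|y_i(t_j,s)|)\Big).
\]
By polynomial boundedness, the right side is $O(s\log(1/s))$. Letting $s\downarrow0$ gives $t_1=t_2$, a contradiction.

(iv) Write the sequences as $X_j,W_j\to\bar X$. Then $U_j=\nabla f_0(X_j)+L_0X_j-N_j$ with $X_jN_j=0$, and $Y_j=L_0W_j-\lambda pW_j^{p-1}$. By \eqref{eq:ac},
\[
X_jU_j-W_jY_j=X_j(U_j-Y_j)+(X_j-W_j)Y_j\to0.
\]
The left side tends to $\bar X\nabla f_0(\bar X)+\lambda p\bar X^p$.
\end{proof}

\subsection{The Algorithm and Its Convergence}

At iteration $k$ we take one DCA step for $F(\cdot,\varepsilon_k)$, with components $G+\|\cdot\|^2/(2\varepsilon_k)$ and $h_{\varepsilon_k}+\|\cdot\|^2/(2\varepsilon_k)$. Both proximal points below always exist and are unique.

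\begin{algorithm}[ht]
\caption{DCA with harmonic smoothing}\label{alg:smooth}
\begin{algorithmic}[1]
\Require $x^0\in\R^n$ and $\tau>0$
\For{$k=0,1,\ldots$}
\State $\varepsilon_k=\tau/(k+1)$ and $z^k=\prox_{\varepsilon_kh}(x^k)$;
\State $x^{k+1}=\prox_{\varepsilon_kG}(2x^k-z^k)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:cure}
Under \AssumpA, let $\{x^k\}$ be generated by Algorithm~\ref{alg:smooth}.
\begin{enumerate}
\item[(i)] We have $f(x^k)\le F(x^1,\tau)$ for $k\ge1$, and every cluster point is asymptotically critical.
\item[(ii)] If $G,h$ are tame, then either $\|x^k\|\to\infty$ or $\sum_k\|x^{k+1}-x^k\|<\infty$.
\end{enumerate}
In particular, for tame data and level-bounded $f$, the sequence converges to an asymptotically critical point.
\end{theorem}

\begin{proof}
\textbf{Descent.} Put
\[
\xi_k=\|x^{k+1}-x^k\|/\varepsilon_k,\qquad m_k=m(x^{k+1},\varepsilon_k),\qquad F_k=F(x^{k+1},\varepsilon_k).
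\]
The second proximal step gives $u^{k+1}:=y(x^k,\varepsilon_k)-(x^{k+1}-x^k)/\varepsilon_k\in\partial G(x^{k+1})$. Hence
\begin{equation}\label{eq:RE}
\|u^{k+1}-y(x^{k+1},\varepsilon_k)\|\le2\xi_k.
\end{equation}
For $k\ge1$, the subgradient inequalities for $G$ at $x^{k+1}$ and for $h_{\varepsilon_k}$ at $x^k$ give $F(x^{k+1},\varepsilon_k)\le F(x^k,\varepsilon_k)-\varepsilon_k\xi_k^2$. Combine this with \eqref{eq:epsdrop} and $\varepsilon_k-\varepsilon_{k+1}=\varepsilon_k\varepsilon_{k+1}/\tau$:
\begin{equation}\label{eq:SD}
\boxed{F_k-F_{k+1}\ge\varepsilon_{k+1}\Big(\xi_{k+1}^2+\frac{m_k}{2\tau}\Big).}
\end{equation}
So $\min f\le f(x^{k+1})\le F_k\le F_0$. Since $\varepsilon_{k+1}\ge\varepsilon_k/2$, we also get
\begin{equation}\label{eq:sum}
\sum_k\varepsilon_k(\xi_k^2+m_k)<\infty,\qquad\|x^{k+1}-x^k\|\to0.
\end{equation}

\medskip
\textbf{Cluster points.} Suppose that a cluster point $\bar x$ is not asymptotically critical. By \eqref{eq:RE}, there are $\rho,c>0$ such that $\xi_k^2+m_k\ge c$ for all large $k$ with $x^{k+1}\in B(\bar x,\rho)$. For those $k$,
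\[
\varepsilon_k+\|x^{k+1}-x^k\|=\varepsilon_k(1+\xi_k)\le(1+2/c)\,\varepsilon_k(\xi_k^2+m_k).
\]
By \eqref{eq:sum} and Lemma~\ref{lem:capture}, the sequence eventually stays in $B(\bar x,\rho)$. The last inequality then gives $\sum_k\varepsilon_k<\infty$, which is false. This proves (i).

\medskip
\textbf{Finite length.} Let the data be tame and let $\bar x$ be a cluster point. Apply Lemma~\ref{lem:KL} below with $\setK=\cl B(\bar x,1)$ and $\ell=F_0$, and let $N$ be the integer it provides. Put
\[
r_k=\varepsilon_k^{1/N},\qquad\Psi_k=F_k+r_k^2,\qquad a_k=\xi_k+r_k.
\]
We have $r_k^2/r_{k+1}^2=(1+\frac1{k+1})^{2/N}\ge1+\frac{2\varepsilon_{k+1}}{N\tau}$. Together with \eqref{eq:SD}, this gives
\[
\Psi_k-\Psi_{k+1}\ge c_1\varepsilon_{k+1}a_{k+1}^2
\]
for some $c_1>0$. So $\Psi_k$ decreases strictly to a finite limit $\Psi^\star$. By \eqref{eq:RE} and Lemma~\ref{lem:KL}, $a_k\ge c_2(\Psi_k-\Psi^\star)^\theta$ for all large $k$ with $x^{k+1}\in\setK$. Put $\varphi_k=(\Psi_k-\Psi^\star)^{1-\theta}$ and $b_k=\varepsilon_ka_k$. For these $k$, concavity gives
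\[
\varphi_k-\varphi_{k+1}\ge c_3\frac{\varepsilon_{k+1}a_{k+1}^2}{a_k}\ge c_3\varepsilon_{k+1}(2a_{k+1}-a_k)\ge c_3(2b_{k+1}-b_k),
\]
with $c_3=(1-\theta)c_1c_2$. Note that $\|x^{k+1}-x^k\|\le b_k\to0$ and $\varphi_k\to0$. Choose a large $k_0$ with $\|x^{k_0+1}-\bar x\|+b_{k_0}+\varphi_{k_0}/c_3<1$. If $x^{j+1}\in\setK$ for $k_0\le j\le k$, summation gives
\[
\sum_{j=k_0}^kb_{j+1}\le b_{k_0}+\varphi_{k_0}/c_3,
\]
and hence $x^{k+2}\in\setK$. By induction the bound holds for all $k$, which proves (ii).
\end{proof}

The next lemma replaces the boundedness of the subgradients. The derivative $\partial_\varepsilon F=\frac12\|y\|^2$ may blow up as $\varepsilon\downarrow0$, but tameness forces it to be smaller than $1/\varepsilon$ by a power of $\varepsilon$, up to a factor given by the residual.

\begin{lemma}\label{lem:KL}
Under \AssumpA, let $G,h$ be tame, $\setK$ a closed ball, and $\ell\in\R$. Put
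\[
\Omega=\{(x,\varepsilon,u): x\in\setK,\ 0<\varepsilon\le\tau,\ u\in\partial G(x),\ F(x,\varepsilon)\le\ell\},
\]
and write $y=y(x,\varepsilon)$. There are an integer $N\ge1$ and $M>0$ such that the following hold with $r=\varepsilon^{1/N}$.
\begin{enumerate}
\item[(i)] $m(x,\varepsilon)\le Mr^2(1+\|u-y\|)$ on $\Omega$.
\item[(ii)] For each $\Psi^\star\in\R$ there are $\theta\in(0,1)$ and $c,t_0>0$ such that, on $\Omega$,
\[
0<t:=F(x,\varepsilon)+r^2-\Psi^\star<t_0\quad\Longrightarrow\quad\|u-y\|+r\ge c\,t^\theta.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:epsdrop}, $\min f+m/2\le F\le\ell$ on $\Omega$, so $F$ and $m$ are bounded there. Let $\omega(\varepsilon)$ be the supremum of $m/(1+\|u-y\|)$ over the points of $\Omega$ with parameter $\varepsilon$, or $0$ if there are none. This function is bounded and definable, so it has a limit $\omega_0$ at $0$.

Suppose $\omega_0>0$. Choose a definable curve $(x(\varepsilon),\varepsilon,u(\varepsilon))$ in $\Omega$ along which the ratio is at least $\omega_0/2$. For small $\varepsilon$, Lemma~\ref{lem:chain} gives
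\[
\varepsilon\frac{\mathrm d}{\mathrm d\varepsilon}F(x(\varepsilon),\varepsilon)=\langle u-y,\varepsilon x'(\varepsilon)\rangle+\frac m2.
\]
By Lemma~\ref{lem:puiseux}, the left side and $\varepsilon x'(\varepsilon)$ tend to $0$. Hence $m=o(1+\|u-y\|)$, a contradiction. So $\omega_0=0$, and Lemma~\ref{lem:puiseux} gives $\omega(\varepsilon)=O(\varepsilon^\alpha)$ for some $\alpha>0$. Take $N\ge2/\alpha$.

(ii) The positive values of $t$ attained on $\Omega$ form a definable set. If it does not accumulate at $0$, there is nothing to prove. Otherwise it contains all small $t>0$. Let $\sigma(t)$ be the infimum of $\|u-y\|+r$ at level $t$. Choose a definable curve $(x(t),r(t)^N,u(t))$ in $\Omega$, at level $t$, with $\|u-y\|+r\le\sigma(t)+t$. Differentiating $F(x,r^N)+r^2=\Psi^\star+t$ gives
\[
1=\langle u-y,x'\rangle+\Big(\frac{Nm}{2r}+2r\Big)r'.
\]
By (i) and boundedness of $r$, the coefficient of $r'$ is $O(\|u-y\|+r)$. By Lemma~\ref{lem:puiseux}, $\|x'\|+|r'|=O(t^{-\theta})$ for some $\theta\in(0,1)$. So $\sigma(t)+t\ge2ct^\theta$ for some $c>0$, and $\sigma(t)\ge ct^\theta$ for small $t$.
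\end{proof}

The method has the property that, by Theorem~\ref{thm:dich}, fixed decompositions can guarantee only on polytopes.

\begin{corollary}\label{cor:attract}
Under \AssumpA, let $\setD$ be closed and let $G,h$ be tame with continuous restrictions to $\setD$. If $x^\star$ is a strict local minimizer, Algorithm~\ref{alg:smooth} converges to $x^\star$ for all sufficiently small $\tau$ and all $x^0\in\setD$ sufficiently close to $x^\star$.
\end{corollary}

\begin{proof}
Each iteration is a DCA step for $F(\cdot,\varepsilon_k)\ge f$, and these functions decrease with $k$. So the polygonal line through the iterates lies in $\{f\le F(x^0,\tau)\}$. Given $\delta>0$, choose $\tau_0$ with $F(x^\star,\tau_0)<f(x^\star)+\delta$. By continuity, $F(x^0,\tau)\le F(x^0,\tau_0)<f(x^\star)+\delta$ for $\tau\le\tau_0$ and $x^0\in\setD$ near $x^\star$. Now Lemma~\ref{lem:trap}, Theorem~\ref{thm:cure}(i) and Proposition~\ref{prop:ac}(iii) show that the sequence stays near $x^\star$ and has no other cluster point.
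\end{proof}

\begin{corollary}
In \eqref{S}, let $f_0$ be semialgebraic with Lipschitz gradient. For the decomposition \eqref{eq:natural}, every initial matrix and every $\tau>0$, Algorithm~\ref{alg:smooth} converges with finite length to a stationary point.
\end{corollary}

\begin{proof}
The data are tame and $f$ is level-bounded. Apply Theorem~\ref{thm:cure} and Proposition~\ref{prop:ac}(iv).
\end{proof}

\paragraph*{Discussion}
\begin{itemize}
\item Compared with the KL theorem of \cite{Niu22}, Theorem~\ref{thm:cure}(ii) needs no well-definedness hypothesis, bound on $y^k$, differentiability of $h$, strong convexity, or continuity of $f$. In exchange, the algorithm is modified and both components must be tame.
\item The steps vanish, so the method can be much slower than DCA when the latter works. We claim no rate. By Proposition~\ref{prop:ac}(i), asymptotic criticality also inherits the known weakness of DC criticality at kinks of $h$.
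\end{itemize}

\subsection{Relation to Earlier Work}\label{sec:relation}

\begin{enumerate}
\item \textbf{Bregman methods at the boundary.} For separable kernels and locally Lipschitz objectives, Chen, Li and So \cite{CLS24} show trapping near nonstationary boundary points for any prescribed finite time. Chen, Fan and So \cite{CFS26} prove convergence to stationary points in that setting under subanalyticity and conditions on the kernel. Non-KKT accumulation for the entropy kernel is the subject of \cite{DT26}. In \S\S\ref{sec:dich}--\ref{sec:schatten} the objective is fixed first, the trapping is permanent, and it occurs for all decompositions in the stated classes. Its cause is the combination of infinite slope and curvature.

\item \textbf{Smoothing.} Proximal maps of both DC components are used with fixed parameters in \cite{THP20,SS21}, and in primal--dual form in \cite{BB19}. These methods aim at DC critical points, which need not exist here. Variable smoothing is studied in \cite{BW21,YKY25}, and in \cite{ZMPT26} for a composite model with non-Lipschitz terms. The result closest to Theorem~\ref{thm:cure}(ii) is due to Tao \cite{Tao26}. It proves finite length for a variable-smoothing method, including the harmonic schedule, by treating a root of the smoothing parameter as a variable. We use the same lifting. That work assumes a uniform subgradient bound, which keeps the envelope gradients bounded. Lemma~\ref{lem:KL}(i) is what allows us to do without such a bound.

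\item \textbf{Tools.} The curve argument in Lemma~\ref{lem:KL}(ii) follows Kurdyka \cite{Kur98}, and the summation in Theorem~\ref{thm:cure} follows \cite{ABS13}. The product term in \eqref{eq:ac} is modeled on sequential complementarity conditions \cite{AMS10} and on the asymptotic critical values of \cite{KOS00}. Proposition~\ref{prop:ac}(iii) is an analogue of the Sard theorem proved there.
\end{enumerate}

\appendix
\section{Useful Lemmas}

We use definable choice, $C^1$ cell decomposition and the monotonicity theorem as stated in \cite{DM96}. In particular, a definable function on $(0,1)$ is $C^1$ and monotone near $0$.

\begin{lemma}\label{lem:chain}
Let $q\in\Gamma_0(\R^n)$, and let $\gamma$ be a curve in $\dom q$ defined on an open interval. If $\gamma$ and $q\circ\gamma$ are differentiable at $t$ and $u\in\partial q(\gamma(t))$, then $(q\circ\gamma)'(t)=\langle u,\gamma'(t)\rangle$.
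\end{lemma}

\begin{proof}
The function $s\mapsto q(\gamma(s))-\langle u,\gamma(s)\rangle$ is minimal at $s=t$.
\end{proof}

\begin{lemma}\label{lem:puiseux}
Let $\gamma:(0,t_0)\to\R$ be bounded and definable in a polynomially bounded o-minimal structure. Then there is $\theta\in(0,1)$ such that $\gamma'(t)=O(t^{-\theta})$ and $\gamma(t)-\gamma(0^+)=O(t^{1-\theta})$ as $t\downarrow0$.
\end{lemma}

\begin{proof}
In such a structure, a definable function either vanishes near $0$ or is asymptotic to $ct^\rho$ with $c\ne0$ and $\rho\in\R$ \cite{Mil94}. Apply this to $\gamma'$. Since $\gamma$ is bounded, $\rho>-1$. Integration gives the second estimate.
\end{proof}

\begin{lemma}\label{lem:capture}
Let $\bar x$ be a cluster point of $\{x^k\}$, and let $\|x^{k+1}-x^k\|\to0$. Suppose that the sum of $\|x^{k+1}-x^k\|$ over all $k$ with $x^{k+1}\in B(\bar x,\rho)$ is finite. Then $x^k\in B(\bar x,\rho)$ for all large $k$.
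\end{lemma}

\begin{proof}
Choose $k_0$ such that $\|x^{k_0}-\bar x\|$, every later step, and the tail of the sum from $k_0$ on are all smaller than $\rho/3$. If $x^{k_0},\dots,x^k$ lie in the ball, then $\|x^k-\bar x\|<2\rho/3$. So $x^{k+1}$ lies in the ball too.
\end{proof}

\end{document}
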